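# Short Proofs for Itinerary-Based Nesting Control without Upsell

Claude

*Autonomous unpublished manuscript*

## Abstract

Airlines limit the sale of cheap seats by nested protection levels. We give short, self-contained proofs of the two structural results of Pun, Klabjan, Karaesmen and Shebalov on such controls.

The first result is that, without upsell, the best nested allocation on a network is asymptotically optimal when capacities grow linearly and normalized demands converge to constants. We prove it for standard nesting and any arrival order, by allocating seats according to an independent copy of the demand. No deterministic program, rounding or independence between demands is needed.

The second result concerns one itinerary with integer demands arriving in low-to-high order. It says that protection levels satisfying a marginal-value condition are optimal and make revenue concave in capacity. We prove it by exchanging one seat, assuming that further requests in the current class never lower the expected marginal value of a seat. This holds under the original dependence assumption, applied to all events, and also for demands that are conditionally increasing in sequence. An example shows that the original assumption cannot be restricted to increasing events.

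**Key words:** network revenue management, capacity nesting, asymptotic optimality, correlated demands

## 1 Introduction

An airline that sells a seat at a low fare gives up the chance of selling it later at a high one. A nested allocation policy manages this trade-off by assigning seats to each itinerary and limiting how many of them the cheaper classes may take. Two questions arise for such a policy: how much it loses against optimal dynamic control, and how its protection levels should be chosen when demands are correlated.

Pun et al. (2016), henceforth PKKS, answer both for their model without upsell. Their Proposition 4 states that the nested allocation policy is asymptotically optimal. Its proof compares the policy with partitioned and deterministic models and then invokes a limit theorem of Cooper (2002). Their Propositions 5 and 6 give concavity of the revenue function and an optimality condition for correlated demands. Those proofs use three lemmas on conditional probabilities and derivatives, a case analysis of second differences, and a separate differentiation in the protection level.

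In this paper, we prove these results directly, without using Cooper's theorem or any lemma of PKKS. There are three contributions.

1. We derive asymptotic optimality from one chain of inequalities, obtained by using the best sales for an independent demand sample as the allocation. Demands may be arbitrarily correlated, provided that they do not react to the policy.
2. We derive concavity and the optimality condition from one induction with a two-case exchange argument. It applies to the optimal revenue itself, so the protection levels may also vary with the remaining capacity.
3. We make the dependence assumption precise. PKKS apply it to every event, which forces independence. Our proof covers that case and demands that are conditionally increasing in sequence. If the assumption is imposed only on increasing events, the concavity statement is false for three classes.

Section 2 sets up the model. Section 3 proves asymptotic optimality, Section 4 treats correlated demands, and Section 5 concludes. The appendices contain the extension and the example mentioned in item 3.

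### 1.1 Literature Review

Curry (1990), Wollmer (1992) and Brumelle and McGill (1993) characterize optimal protection levels for independent demands. In that setting, concavity follows from the fact that maximizing over the number of accepted requests preserves it; see Lautenbacher and Stidham (1999) and Talluri and van Ryzin (2004). That argument chooses the number of sales after seeing the whole demand of a class, which is no longer harmless when this demand predicts later ones.

Brumelle et al. (1990) solve the two-class problem under a monotone association condition, and Cooper and Gupta (2006) give stochastic comparisons for it. Our proof of the optimality condition follows the monotone stopping idea of Brumelle et al. Letting one system imitate another with one more or one fewer seat is also a standard device. What we add is the two-case comparison that yields concavity under dependence.

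Cooper (2002) proves asymptotic optimality of allocations derived from the deterministic linear program. That route bounds the optimal revenue by the program, rounds its solution, and shows that the resulting revenue approaches the bound. We bypass the program. Our benchmark is the hindsight revenue, as in Talluri and van Ryzin (1999).

Comparing a sample with an independent copy is the classical idea of symmetrization. Single-sample policies are studied by Rubinstein et al. (2020), Ghuge et al. (2025) and Faw et al. (2026), among others. Here the sample serves only as a proof device, and we are not aware of its earlier use for this theorem.

It is known that the low-to-high order is the worst one for nested booking limits; see Lan et al. (2008) and Lemma 1 of Balseiro et al. (2023). We include a short proof.

## 2 Overview of Nesting Control

Let $F$ be a finite set of flights with integer capacities $K_f$, and let $\kappa=\max_f K_f$. Each itinerary $i$ uses at least one flight and has classes $1,\dots,n$ with fares $r_{i1}\ge\dots\ge r_{in}>0$, where $n$ may depend on $i$. Let $J$ be the finite set of products $j=(i,c)$, and let $J_f$ be the set of products using flight $f$. The feasible allocations form the finite set
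$$\mathcal J(\mathbf K)=\Big\{\mathbf x\in\mathbb N^J:\ \sum_{j\in J_f}x_j\le K_f\text{ for } f\in F\Big\}.$$

Let $D_j\in\mathbb N$ be the total number of requests for product $j$. There is no upsell, so the requests do not depend on the policy. Let $v(\mathbf K)$ be the optimal expected revenue over all nonanticipating policies; this is $v_{|T|}(\mathbf K)$ in PKKS. The sales vector of any policy lies in $\mathcal J(\mathbf K)$ and is at most $\mathbf D$.

An allocation $\mathbf x$ defines booking limits $b_{ic}=x_{ic}+\dots+x_{in}$. Its *nested policy* follows the standard nesting rule: a request for $(i,c)$ is accepted if and only if, for every $l\le c$, fewer than $b_{il}$ seats have been sold to classes $l,\dots,n$ of itinerary $i$.

Suppose demands $\mathbf d$ arrive in low-to-high order, with class $n$ first. The sales $s_{ic}$ and the empty seats $z_{ic}$ passed upward are then
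$$s_{ic}=\min\{x_{ic}+z_{i,c+1},\,d_{ic}\},\qquad z_{ic}=x_{ic}+z_{i,c+1}-s_{ic},\qquad z_{i,n+1}=0. \tag{1}$$
Write $\mathcal S(\mathbf x,\mathbf d)=\sum_j r_js_j$. The nested allocation model of PKKS is
$$P^*(\mathbf K)=\max_{\mathbf x\in\mathcal J(\mathbf K)}\mathbb E\,\mathcal S(\mathbf x,\mathbf D).$$
Let $\mathcal R$ be the revenue that the nested policy of any maximizer earns under the actual arrival order.

## 3 Asymptotic Property

In this section, we first dispose of the arrival order and then bound the loss of the nested policy.

**Lemma 1.** *In any arrival order, the nested policy of $\mathbf x$ earns at least $\mathcal S(\mathbf x,\mathbf d)$.*

*Proof.* Fix an itinerary and drop its index. Let $T_c=s_c+\dots+s_n$, and let $N_c$ be the number of seats that the policy sells to classes $c,\dots,n$. Set $T_{n+1}=N_{n+1}=b_{n+1}=0$.

By (1), $z_c=b_c-T_c$, and hence $T_c=\min\{b_c,d_c+T_{c+1}\}$. Since $N_c\le\min\{b_c,d_c+N_{c+1}\}$, downward induction gives $N_c\le T_c$ for all $c$.

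Let $l$ be the smallest index with $N_l=b_l$. The limits $b_1,\dots,b_{l-1}$ were never reached, so every request in classes $1,\dots,l-1$ was accepted. Thus $N_1=d_1+\dots+d_{l-1}+b_l\ge T_1$. The revenue is
$$r_1N_1-\sum_{c\ge2}(r_{c-1}-r_c)N_c\ \ge\ r_1T_1-\sum_{c\ge2}(r_{c-1}-r_c)T_c=\sum_c r_cs_c.\qquad\square$$

**Proposition 1 (contains PKKS Proposition 4).** *Let $\mathbf D$ have any joint distribution, and let $\mathbf D'$ be an independent copy. For any arrival order,*
$$0\le v(\mathbf K)-\mathbb E\mathcal R\le\sum_{j\in J} r_j\,\mathbb E\min\{\kappa,(D_j'-D_j)^+\}. \tag{2}$$
*Now let problem $k$ have capacities $k\mathbf K$ and demands $\mathbf D^k$, where $\mathbf D^k/k$ converges in distribution to a constant vector $\boldsymbol\mu$. Then $(v^k-\mathbb E\mathcal R^k)/k\to0$. If some product has $\mu_j>0$ and positive capacity on all its flights, then $\mathbb E\mathcal R^k/v^k\to1$.*

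*Proof.* Let $\mathbf a$ maximize $\mathbf r\cdot\mathbf a$ subject to $\mathbf a\in\mathcal J(\mathbf K)$ and $\mathbf a\le\mathbf D'$, with ties broken by a fixed rule. No policy facing $\mathbf D'$ earns more than $\mathbf r\cdot\mathbf a$, so $\mathbb E[\mathbf r\cdot\mathbf a]\ge v(\mathbf K)$. Also, $\mathbf a$ is a feasible allocation that is independent of $\mathbf D$, and (1) gives $s_j\ge\min\{x_j,d_j\}$. Starting from Lemma 1, we obtain
$$\mathbb E\mathcal R\ \ge\ P^*(\mathbf K)\ \ge\ \mathbb E\,\mathcal S(\mathbf a,\mathbf D)\ \ge\ \mathbb E\sum_j r_j\min\{a_j,D_j\}\ \ge\ v(\mathbf K)-\sum_j r_j\,\mathbb E(a_j-D_j)^+ .$$
Since $a_j\le\min\{\kappa,D_j'\}$, and since the nested policy is one of the policies in the definition of $v$, this proves (2).

In problem $k$, the right side of (2) divided by $k$ is
$$\sum_j r_j\,\mathbb E\min\{\kappa,(D_j'^k-D_j^k)^+/k\}.$$
Both $D_j'^k/k$ and $D_j^k/k$ tend to $\mu_j$ in probability, so this tends to zero by bounded convergence. Finally, selling only the product $j$ in the last hypothesis gives $v^k/k\ge r_j\mathbb E\min\{1,D_j^k/k\}$, which tends to $r_j\min\{1,\mu_j\}>0$. $\square$

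The last hypothesis only excludes the ratio $0/0$. If it fails and $\mathbb E\mathbf D^k=k\boldsymbol\mu$, as in PKKS, then nothing can be sold and every policy is optimal.

The bound also gives a rate. If $D_j$ has standard deviation $\sigma_j$, then $\mathbb E(D_j'-D_j)^+=\frac12\mathbb E|D'_j-D_j|\le\sigma_j/\sqrt2$. The loss is therefore at most $\sum_j r_j\sigma_j/\sqrt2$.

## 4 Optimality Condition for Correlated Demands

In this section, we consider one itinerary whose integer demands arrive in the order $D_n,\dots,D_1$. As in PKKS, the history $h=(d_{c+1},\dots,d_n)$ is known when class $c$ opens. Only histories of positive probability are considered.

With $\xi$ seats left and integer protection levels $\Pi_0=0,\Pi_1,\dots,\Pi_{n-1}$, the expected revenue is given by $\mathcal G_0=0$ and
$$\mathcal G_c(\xi,h)=\mathbb E\big[r_cA+\mathcal G_{c-1}(\xi-A,(D_c,h))\,\big|\,h\big],\qquad A=\min\{(\xi-\Pi_{c-1})^+,D_c\}.$$
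For levels that do not depend on $\xi$, this function is linear between consecutive integers. We therefore take $\xi$ to be an integer and write $\Delta f(\xi)=f(\xi)-f(\xi-1)$.

The largest revenue attainable by levels that may depend on both $\xi$ and $h$ is given by $V_0=0$ and
$$V_c(\xi,h)=\max_{0\le b\le\xi}W(\xi,b),\qquad W(\xi,b)=\mathbb E\big[r_c\min\{b,D_c\}+V_{c-1}(\xi-\min\{b,D_c\},(D_c,h))\,\big|\,h\big].$$
Here $b=\xi-\Pi_{c-1}$ is the booking limit of class $c$.

Fix $c$ and $h$. Write $r=r_c$ and $D=D_c$, and take all probabilities conditional on $h$. For $x\ge1$, define
$$M(x,d)=\Delta V_{c-1}(x,(d,h)),\qquad u(x,\phi)=\mathbb E[M(x,D)\mid D\ge\phi].$$
If $D$ is bounded and $\phi$ exceeds its largest possible value, we replace $\phi$ by that value.

Condition (9) of PKKS, for a level $0\le\Pi\le\xi$, reads
$$u(\Pi+1,\xi-\Pi)\ \le\ r\ \le\ u(\Pi,\xi-\Pi+1). \tag{3}$$
We omit the left inequality if $\Pi=\xi$ and the right one if $\Pi=0$. PKKS compute $u$ from $\mathcal G_{c-1}$ rather than $V_{c-1}$; Corollary 1 shows that this makes no difference.

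PKKS state their assumption without specifying the event, and their Lemma 3 applies it to every event. It is thus the following.

**Assumption A1.** *For every class $c$, history $h$ and event $E$ determined by $D_1,\dots,D_{c-1}$, the probability $\mathbb P[E\mid D_c\ge\phi,h]$ is nondecreasing in $\phi$.*

We need only the following property of a class.

**Property M.** *For every history and every $x\ge1$, $u(x,\phi)$ is nondecreasing in $\phi$.*

Assumption A1 implies Property M for all classes. Indeed, applying A1 to $E$ and to its complement shows that $\mathbb P[E\mid D_c\ge\phi,h]$ is constant in $\phi$. Taking $c=n,n-1,\dots$ shows that the demands are independent, so $M(x,d)$ does not depend on $d$. Proposition 3 gives dependent demands with the same property.

**Proposition 2.** *Suppose classes $1,\dots,c$ have Property M. Then the following hold for every history $h$.*

*(i) For each $\xi$, some level $\Pi\in\{0,\dots,\xi\}$ satisfies (3), and every such level is optimal. Conversely, an optimal level satisfies (3) whenever $\mathbb P[D>\xi-\Pi]>0$.*

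*(ii) $V_c(\xi,h)$ is concave in $\xi$.*

*Proof.* We use induction on $c$, starting from the concave function $V_0=0$. By the induction hypothesis, $M(x,d)$ and $u(x,\phi)$ are nonincreasing in $x$.

(i) For $1\le k\le\xi$, let $t_k=u(\xi-k+1,k)$. Then
$$W(\xi,k)-W(\xi,k-1)=\mathbb P[D\ge k]\,(r-t_k).$$
By Property M, $t_k$ is nondecreasing in $k$. With $b=\xi-\Pi$, condition (3) says $t_b\le r\le t_{b+1}$. All claims in (i) follow.

(ii) An extra seat can be kept for later classes or offered to class $c$. The corresponding gains are
$$\begin{aligned}
\alpha(\xi,b)&=W(\xi,b)-W(\xi-1,b)&&=\mathbb E\,M(\xi-\min\{b,D\},D), && 0\le b<\xi,\\
\beta(\xi,b)&=W(\xi,b)-W(\xi-1,b-1)&&=\mathbb E\big[M(\xi-D,D)\mathbf 1_{D<b}+r\mathbf 1_{D\ge b}\big], && 1\le b\le\xi .
\end{aligned}$$
Let $\xi\ge\xi'\ge1$. Let $b$ be a booking limit for $\xi$ seats that satisfies (3), and let $b'$ be an optimal limit for $\xi'-1$ seats. We claim that
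$$\begin{aligned}
\Delta V_c(\xi)&\le\alpha(\xi,b)\le\alpha(\xi',b')\le\Delta V_c(\xi') &&\text{if } b\le b',\\
\Delta V_c(\xi)&\le\beta(\xi,b)\le\beta(\xi',b'+1)\le\Delta V_c(\xi') &&\text{if } b> b'.
\end{aligned}\tag{4}$$
The outer inequalities hold because $b$ and $b'$ are optimal and $W\le V_c$. For the middle ones, we compare integrands.

If $b\le b'$, then $\xi-\min\{b,D\}\ge\xi'-\min\{b',D\}$, and $M$ is nonincreasing in its first argument.

If $b>b'$ and $D\le b'$, the integrands satisfy $M(\xi-D,D)\le M(\xi'-D,D)$. If $b>b'$ and $D>b'$, the right integrand is $r$. The left one is at most $r$, because every possible value $d<b$ of $D$ satisfies
$$M(\xi-d,d)\le u(\xi-d,d)\le u(\xi-b+1,b)\le r. \tag{5}$$
The first inequality in (5) holds because $u(x,d)$ is a weighted average of $M(x,d)$, with positive weight, and $u(x,d+1)\ge u(x,d)$. The second is the monotonicity of $u$, and the third is (3).

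Hence $\Delta V_c$ is nonincreasing. $\square$

**Corollary 1 (PKKS Propositions 5 and 6).** *Assume A1, or only Property M for classes $1,\dots,c$. For each $l\le c$, suppose the level $\Pi_{l-1}$ does not depend on $\xi$ and satisfies (3), computed from $\mathcal G_{l-1}$, at every history and every $\xi\ge\Pi_{l-1}$. Then $\mathcal G_c=V_c$. In particular, the levels are optimal and $\mathcal G_c$ is concave in $\xi$.*

*If this is assumed only for $l<c$, then (3) at a given $\xi$ is the optimality condition for $\Pi_{c-1}$, in the sense of Proposition 2(i).*

*Proof.* Suppose inductively that $\mathcal G_{l-1}=V_{l-1}$, and write $\Pi=\Pi_{l-1}$. For $\xi\ge\Pi$, Proposition 2(i) gives $\mathcal G_l(\xi,h)=V_l(\xi,h)$. For $1\le\xi<\Pi$, class $l$ is closed, and this is optimal because $r_l\le u(\Pi,1)\le u(\xi,1)$. The case $\xi=0$ is trivial. Both statements now follow from Proposition 2. $\square$

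The proof in PKKS likewise uses their condition at every $\xi\ge\Pi_{l-1}$. Our convention for bounded demand only repeats inequalities already required at smaller $\xi$. The one exception is $D=0$ almost surely, where the level is irrelevant and no condition is needed.

**Proposition 3.** *All classes have Property M in each of the following cases.*

*(a) There are two classes, and $\mathbb P[D_1\ge x\mid D_2\ge\phi]$ is nondecreasing in $\phi$ for every $x$.*

*(b) The demands are conditionally increasing in sequence (Barlow and Proschan, 1975). That is, $\mathbb P[D_c\ge t\mid h]$ is nondecreasing in $h$, ordered componentwise, for all $c$ and $t$.*

*Proof.* Class 1 has $u=0$. In case (a), class 2 has $u(x,\phi)=r_1\mathbb P[D_1\ge x\mid D_2\ge\phi]$. Case (b) follows by running (4) with two coupled histories; the details are in Appendix A. $\square$

One might try to weaken A1 by imposing it only on increasing events. By (a), this suffices for two classes. Appendix B shows that it does not suffice for three.

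## 5 Conclusion

Both structural results of PKKS follow from elementary comparisons. Without upsell, the best sales for an independent demand sample already form an allocation that is good enough for asymptotic optimality. Under Property M, keeping or offering one extra seat proves concavity, and a monotone sequence of seat values gives the optimality condition.

We leave two questions open. Does the sampling argument extend to the model with upsell, where requests react to the policy? Does concavity survive when the airline does not observe rejected requests?

## 6 Appendices

### A Proof of Proposition 3(b)

We prove by induction on $c$ that
$$\Delta V_c(\xi,h)\le\Delta V_c(\xi',h')\qquad\text{whenever }\xi\ge\xi'\ge1\text{ and }h\le h'. \tag{6}$$
This is trivial for $c=0$. Suppose it holds for $c-1$, and that classes $1,\dots,c-1$ have Property M. Then $M(x,d)$ is nondecreasing in $d$. Hence class $c$ also has Property M, and Proposition 2(i) and (5) apply to it.

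By hypothesis, the distributions of $D_c$ given $h$ and given $h'$ are stochastically ordered. Applying their quantile functions to one uniform variable realizes them as $D\le D'$.

Let $M',\alpha',\beta'$ refer to $h'$. Let $b$ satisfy (3) at $(\xi,h)$, and let $b'$ be optimal at $(\xi'-1,h')$. The outer inequalities in (4) hold as before, with $\alpha',\beta'$ and $h'$ on the right. It remains to compare the integrands.

If $b\le b'$, then $\min\{b,D\}\le\min\{b',D'\}$. The induction hypothesis gives
$$M(\xi-\min\{b,D\},D)\le M'(\xi'-\min\{b',D'\},D').$$

If $b>b'$ and $D'\le b'$, then $D<b$. The integrands are $M(\xi-D,D)$ and $M'(\xi'-D',D')$, and the first is at most the second by the induction hypothesis.

If $b>b'$ and $D'>b'$, the right integrand is $r$, and the left one is at most $r$ by (5).

This proves (6) and completes the induction. $\square$

### B Increasing Events Do Not Suffice

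Let $X,Y,Z$ be independent and uniform on $\{0,1\}$. Set
$$D_1=1+X,\qquad D_2=\max\{Y,XZ\},\qquad D_3=1+Z,$$
with fares $(r_1,r_2,r_3)=(24,16,13)$ and levels $\Pi_1=\Pi_2=1$.

Each demand takes two values and is a nondecreasing function of $(X,Y,Z)$. Increasing events of independent binary variables are nonnegatively correlated (Harris, 1960). Hence A1 holds for all increasing events, both unconditionally and given $D_3$.

We check (3), computed from $\mathcal G$, at every $\xi$ and history.

- For class 2, we have $u(1,\phi)=24$. The value $u(2,\phi)=24\,\mathbb P[X=1\mid D_2\ge\phi,Z]$ is either $12$ or $16$. Thus $u(2,\cdot)\le r_2\le u(1,\cdot)$.
- For class 3, we again have $u(1,\phi)=24$. Moreover,
$$\Delta\mathcal G_2(2,D_3)=16\,\mathbb P[D_2=1\mid Z]+24\,\mathbb P[D_2=0,X=1\mid Z],$$
which is $14$ if $Z=0$ and $12$ if $Z=1$. So $u(2,\phi)$ is either $13$ or $12$, and $u(2,\cdot)\le r_3\le u(1,\cdot)$.

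Nevertheless,
$$\mathcal G_3(1)=24,\qquad \mathcal G_3(2)=13+24=37,\qquad \mathcal G_3(3)=\tfrac12(13+38)+\tfrac12(26+24)=50.5 .$$
The increments $13$ and $13.5$ increase, so $\mathcal G_3$ is not concave.
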